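\documentclass[a4paper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{theorem*}{Theorem}
\newtheorem{example}{Example}[section]

\newcommand{\gfair}{\mbox{$\gamma$-$\mathit{FAIR}$}}
\newcommand{\unf}{\mathit{UNF}}
\newcommand{\flu}{\mathit{FLU}}
\newcommand{\regret}{\mathit{Regret}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\title{Fair Resource Allocation via Shadow Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the resource allocation model of En, Faenza, Lodi, and Mu\~noz, in which similar agents must obtain similar expected values. Their main offline theorem states that fairness with coefficient $\gamma$ preserves an $\Omega(1/\gamma)$ fraction of the optimal welfare. We prove it in half a page from linear programming duality. The key observation is that, at any resource prices, the agents' surpluses already satisfy the fairness constraints up to scaling. The proof gives the fraction $\min\{1/2,\,1/\gamma,\,\underline d/\gamma\}$, where $\underline d$ is a lower bound on the distance between agents with different resource needs. This improves the original bound, removes its dependence on the largest resource consumption, and is tight for every $\gamma\ge2$. We also derive their online regret bound by a short argument that uses known mirror descent techniques.
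\end{abstract}

\section{Introduction}

A planner who assigns people to facilities of limited capacity, as in refugee resettlement, may find that the most efficient assignment treats two almost identical people very differently. To exclude such outcomes, \citet{en2026} require the expected values of two agents who arrive together to differ by at most $1/\gamma$ times the distance between them. They show that this requirement reduces welfare by a factor of at most $O(\gamma)$.

Their proof builds a fair allocation by water-filling. Agents follow one another's lotteries as fairness constraints become tight, renounce capacity when they do so, and lose access to lotteries whose resources run out. The analysis must establish termination, feasibility and fairness, and then bound the welfare by a charging scheme. This suggests the following question.

\begin{quote}
\emph{Can the price of fairness be bounded by looking at one agent at a time?}
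\end{quote}

We show that it can, once the capacities are replaced by prices.

\subsection*{Main Contributions}

\paragraph{1. Bounding the Price of Fairness (Offline Analysis).}
Our main contribution is a short proof of Theorem~1 of \citet{en2026}, in a stronger form.

\begin{theorem*}[Informal version of Theorem~\ref{thm:fairness}]
For every $\gamma>0$, the fair optimum is at least a $\min\{1/2,1/\gamma,\underline d/\gamma\}$ fraction of the unfair optimum.
\end{theorem*}

\paragraph{2. Bounding the Price of Learning (Online Analysis).}
We also reprove the other theorem of \citet{en2026}, including its explicit bound. This part is independent of the first, and its techniques are not new.

\begin{theorem*}[Informal version of Theorem~\ref{thm:regret}]
Over $T$ batches of constant size, fair dual mirror descent has expected regret $O(\sqrt T)$.
\end{theorem*}

\subsection*{Technical Overview}

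\noindent\textbf{The Price of Fairness.}
Charge for each resource its shadow price in the \emph{fair} program. By duality, every fair allocation then certifies a lower bound on the fair optimum, even if it exceeds the capacities. An agent's surplus is the largest value net of price that it can obtain. Being a maximum of linear functions, the surplus is Lipschitz in the agent's weights. Fairness is therefore automatic if each agent's value is the same small multiple of its surplus. We reach that value by mixing two lotteries: the one the agent gets in the unfair optimum, and the one it likes best at these prices.

\smallskip
\noindent\textbf{The Price of Learning.}
We apply the textbook mirror descent inequality twice, once to the algorithm's prices and once to the sampling errors. No separate bound on the prices or on the stopping time is needed.

\subsection*{Related Work}

Lipschitz fairness originates with \citet{dwork2012}, and \citet{bertsimas2011} study the price of fairness for proportional and max-min fairness. The model considered here, the $\Omega(1/\gamma)$ bound, and the online algorithm with its guarantee are due to \citet{en2026}. Their water-filling argument is the only earlier proof of the offline bound that we know of. Splitting welfare into revenue and surplus is a familiar device in the analysis of posted prices; see, e.g., \citet{feldman2015}. What we add is the use of the surpluses as a fair profile of values.

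The online analysis of \citet{en2026} follows \citet{balseiro2020}. Ours follows the later proof of \citet[Theorem~1]{balseiro2023}, who compare the prices with a vector supported on a depleted resource, and who also treat random consumption in their Section~7.3. The idea of running an auxiliary mirror descent sequence on the noise is taken from \citet{nemirovski2009}.

\subsection*{Organization}

Section~\ref{sec:prelim} recalls the model and gives the tight examples. Section~\ref{sec:offline} proves the offline bound. Section~\ref{sec:algorithm} recalls the online algorithm, and Section~\ref{sec:online} analyzes it. The appendices contain proofs of the two textbook facts that we use.

\section{Preliminaries}\label{sec:prelim}

We work in the model of \citet{en2026}.

\paragraph{Input.}
There are a finite set $V$ of facilities and $N$ resources, with capacities $B_0\in\mathbb N^N$. Agents come in $T$ batches of size $S$ and are indexed by $\Xi=[T]\times[S]$. Each agent $\xi$ has a type from a finite set. The type determines a weight vector $w_\xi\in[0,1]^V$ and a consumption matrix $b_\xi\in\mathbb N^{V\times N}$. We write $d(\xi,\zeta)$ for the distance between the types of $\xi$ and $\zeta$ in a given metric.

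\paragraph{Allocations and Constraints.}
A \emph{lottery} is a point of $\Delta=\{z\in\R_+^V:\sum_v z_v\le1\}$, and an \emph{allocation} is a point $x\in\Delta^\Xi$. The \emph{value} of agent $\xi$ is $w_\xi^\top x_\xi$. The allocation is \emph{$\gamma$-fair} if
\begin{equation}\label{eq:fair}
\gamma\,(w_\xi^\top x_\xi-w_\zeta^\top x_\zeta)\le d(\xi,\zeta)\qquad\text{for all $\xi,\zeta$ in the same batch.}
\end{equation}
The resource constraint is
\begin{equation}\label{eq:resource}
\sum_{\xi\in\Xi}b_\xi^\top x_\xi\le B_0.
\end{equation}

\paragraph{Benchmarks.}
For a fixed sequence of arrivals, $\unf$ is the maximum of $\sum_\xi w_\xi^\top x_\xi$ over allocations satisfying \eqref{eq:resource}. The maximum over allocations satisfying both \eqref{eq:fair} and \eqref{eq:resource} is $\gfair$.

\paragraph{Assumptions.}
The model places two conditions on the metric, for some constant $\underline d>0$:
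\begin{itemize}
\item[(A)] $d(\xi,\zeta)\ge\|w_\xi-w_\zeta\|_\infty$;
\item[(B)] $d(\xi,\zeta)\ge\underline d$ whenever $b_\xi\ne b_\zeta$.
\end{itemize}

\subsection{Examples}

Two agents are enough to show what fairness can cost.

\begin{example}\label{ex:tight}
\textbf{Losses of $\gamma$ and $\gamma/\underline d$.}
Take one facility, one resource with $B_0=1$, and one batch of two agents. The first agent has weight $1$ and consumption $1$, so $\unf\ge1$. For an integer $M\ge2$, let the second agent have either
\begin{itemize}
\item weight $1/M$, consumption $1$, and distance $d=1$ from the first; or
\item weight $1$, consumption $M$, and distance $d=\underline d$ from the first.
\end{itemize}
Both instances satisfy (A) and (B). In both, the second agent has value at most $1/M$ in any feasible allocation, so fairness limits the first to $d/\gamma+1/M$. Hence $\gfair/\unf\le d/\gamma+2/M$. Letting $M$ grow, we see that no guarantee in terms of $\gamma$ and $\underline d$ can exceed $\min\{1/\gamma,\underline d/\gamma\}$.
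\end{example}

\section{Bounding the Price of Fairness}\label{sec:offline}

This section proves the main result.

\begin{theorem}\label{thm:fairness}
Let $\gamma>0$ and $K=\max\{2,\gamma,\gamma/\underline d\}$. For every sequence of arrivals, $\gfair\ge\unf/K$.
\end{theorem}

The only tool is strong duality for linear programs, in its Lagrangian form. Appendix~\ref{app:offline} recalls how this form follows from the usual one.

\begin{lemma}[LP duality]\label{lem:duality}
There is $\mu\in\R_+^N$ such that every $\gamma$-fair allocation $x$, whether or not it obeys \eqref{eq:resource}, satisfies
\[
\gfair\ \ge\ \mu^\top B_0+\sum_{\xi\in\Xi}(w_\xi-b_\xi\mu)^\top x_\xi .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:fairness}]
Take $\mu$ from Lemma~\ref{lem:duality}, and let $y$ be an allocation attaining $\unf$. Agent $\xi$ faces the facility prices $p_\xi=b_\xi\mu\ge0$. Define its \emph{surplus}
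\[
a_\xi=\max_{z\in\Delta}\,(w_\xi-p_\xi)^\top z\ \in[0,1],
\]
and let $z_\xi$ be a maximizer.

If $b_\xi=b_\zeta$, the two agents face the same prices, so $|a_\xi-a_\zeta|\le\|w_\xi-w_\zeta\|_\infty\le d(\xi,\zeta)$ by (A). Otherwise, $|a_\xi-a_\zeta|\le1\le d(\xi,\zeta)/\underline d$ by (B). Since $K\ge\max\{\gamma,\gamma/\underline d\}$, any allocation that gives each agent $\xi$ the value $a_\xi/K$ is $\gamma$-fair.

To build one, choose $\alpha_\xi\in[0,1]$ with
\[
\alpha_\xi\, w_\xi^\top y_\xi=\max\{(w_\xi-p_\xi)^\top y_\xi,\ 0\}.
\]
This number lies in $[0,a_\xi]$, and $a_\xi\le w_\xi^\top z_\xi$. So there is $\beta_\xi\in[0,1]$ with $\alpha_\xi w_\xi^\top y_\xi+\beta_\xi w_\xi^\top z_\xi=a_\xi$. Set
\[
x_\xi=(\alpha_\xi y_\xi+\beta_\xi z_\xi)/K .
\]
This is a lottery because $K\ge2$, and its value is $a_\xi/K$. Thus $x$ is $\gamma$-fair. Moreover,
\[
K(w_\xi-p_\xi)^\top x_\xi
=\alpha_\xi w_\xi^\top y_\xi-\alpha_\xi p_\xi^\top y_\xi+\beta_\xi a_\xi
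\ \ge\ (w_\xi-p_\xi)^\top y_\xi-p_\xi^\top y_\xi .
\]
Since $y$ obeys \eqref{eq:resource}, we have $\sum_\xi p_\xi^\top y_\xi\le\mu^\top B_0$. Summing over the agents and applying Lemma~\ref{lem:duality} gives
\[
K\cdot\gfair\ \ge\ K\mu^\top B_0+\unf-2\mu^\top B_0\ \ge\ \unf.\qedhere
\]
\end{proof}

\paragraph{Discussion.}
For $\gamma\ge1/2$, the fraction in Theorem~\ref{thm:fairness} satisfies
\[
\frac1K\ \ge\ \frac1{2\gamma}\min\Big\{2\underline d,\ \frac12\Big\}
\ >\ \frac1{2\gamma}\min\Big\{\frac{\underline d}2,\ \frac38,\ \frac1{2\overline b}\Big\},
\]
where $\overline b$ is the largest entry in the consumption matrix of any type. The right-hand side is the explicit fraction behind the $\Omega(1/\gamma)$ of \citet[Theorem~1 and Lemma~7]{en2026}, so their theorem follows with its constants. By Example~\ref{ex:tight}, $1/K$ is best possible whenever $\max\{\gamma,\gamma/\underline d\}\ge2$.

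The proof does not use the triangle inequality for $d$. It also ignores the batches, so it remains valid if \eqref{eq:fair} is imposed on all pairs of agents.

\section{Online Fair Algorithm}\label{sec:algorithm}

In the online problem, types are drawn i.i.d.\ from an unknown distribution $F$ and revealed one batch at a time. The realized assignments must respect the capacities. The benchmark is $\flu=\E_F[\gfair]$, and $\regret$ denotes $\flu$ minus the algorithm's expected welfare.

Let $\rho=B_0/(TS)$, with $0<\underline\rho\le\rho_k\le\overline\rho$ for all $k$. Let $\overline w$ be the largest weight of any type, and put $\mu^{max}_k=\overline w/\rho_k+1$. The reference function $h(\mu)=\sum_kh_k(\mu_k)$ is differentiable and $\sigma_1$-strongly convex in the $\ell_1$-norm. That is, its Bregman distance satisfies
\[
V_h(\nu,\mu):=h(\nu)-h(\mu)-\nabla h(\mu)^\top(\nu-\mu)\ \ge\ \tfrac{\sigma_1}2\|\nu-\mu\|_1^2 .
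\]

Let $\mathcal X_t\subseteq\Delta^S$ be the set of $\gamma$-fair allocations for batch $t$. The algorithm of \citet{en2026} starts from prices $\mu_0\ge0$, uses a step size $\eta>0$, and does the following in period $t$.
\begin{enumerate}
\item Choose $x_t\in\mathcal X_t$ maximizing $\sum_s(w_{ts}-b_{ts}\mu_{t-1})^\top x_{ts}$.
\item Draw assignments $\tilde x_{ts}\sim x_{ts}$. Carry them out if together they fit in the remaining capacity $B_{t-1}$, and otherwise leave the batch unmatched. Let $B_t$ be the capacity left.
\item Set $g_t=S\rho-\sum_sb_{ts}^\top x_{ts}$ and $\mu_t=\arg\min_{\mu\ge0}\{\eta g_t^\top\mu+V_h(\mu,\mu_{t-1})\}$.
\end{enumerate}
In their formulation, agents of equal type get equal lotteries. This is one way to break ties in the first step, since averaging the lotteries within each type preserves fairness and the objective.

\section{Bounding the Price of Learning}\label{sec:online}

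The next statement is Theorem~2 of \citet{en2026}, with the first term halved and without the upper bounds on $\eta$ and $\mu_0$.

\begin{theorem}\label{thm:regret}
For all $\eta>0$ and $\mu_0\ge0$,
\[
\regret\le\frac{\eta S^2(\overline b^2+\overline\rho^2)}{\sigma_1}T+\frac1\eta V_h(0,\mu_0)
+\frac{\overline w}{\eta\underline\rho}\|\nabla h(\mu^{max})-\nabla h(\mu_0)\|_\infty+\frac{S\overline w\overline b}{\underline\rho}.
\]
In particular, $\eta=\Theta(1/\sqrt T)$ gives $\regret=O(\sqrt T)$.
\end{theorem}

We use the standard mirror descent inequality, whose proof is recalled in Appendix~\ref{app:online}. It is deterministic, so $n$ and $\nu$ may be chosen with hindsight.

\begin{lemma}[Mirror descent]\label{lem:md}
Let $\nu_0\ge0$ and $\nu_t=\arg\min_{\nu\ge0}\{\eta q_t^\top\nu+V_h(\nu,\nu_{t-1})\}$, for arbitrary vectors $q_t\in\R^N$. Then, for all $n\ge0$ and $\nu\ge0$,
\[
\sum_{t\le n}q_t^\top(\nu_{t-1}-\nu)\le\frac1\eta V_h(\nu,\nu_0)+\frac\eta{2\sigma_1}\sum_{t\le n}\|q_t\|_\infty^2 .
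\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Let $\tau$ be the first $t\in\{0,\dots,T-1\}$ at which some coordinate of $B_t$ is below $S\overline b$, and let $\tau=T$ if there is none. All assignments in periods $t\le\tau$ are carried out, and the event $\{t\le\tau\}$ is determined by the first $t-1$ periods.

Weak duality gives $\flu\le TD(\mu)$ for every $\mu\ge0$, where
\[
D(\mu)=S\rho^\top\mu+\E\max_{x\in\mathcal X_1}\sum_s(w_{1s}-b_{1s}\mu)^\top x_s .
\]
Given the first $t-1$ periods, $\sum_sw_{ts}^\top\tilde x_{ts}+g_t^\top\mu_{t-1}$ has mean $D(\mu_{t-1})\ge\flu/T$. Summing over $t\le\tau$, and using $\flu/T\le S\overline w$ for the other periods, we get
\begin{equation}\label{eq:first}
\regret\le\E\Big[\sum_{t\le\tau}g_t^\top\mu_{t-1}+(T-\tau)S\overline w\Big].
\end{equation}

Define $c\in\R^N_+$ by $c_k=\overline w/\rho_k$. If $\tau<T$, pick $k$ with $(B_\tau)_k<S\overline b$, and let $\lambda$ equal $c_k$ in coordinate $k$ and $0$ elsewhere. If $\tau=T$, let $\lambda=0$. In terms of the sampling errors $\varepsilon_t=\sum_sb_{ts}^\top(\tilde x_{ts}-x_{ts})$, the remaining capacity is $B_\tau=(T-\tau)S\rho+\sum_{t\le\tau}(g_t-\varepsilon_t)$. So in both cases
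\begin{equation}\label{eq:second}
(T-\tau)S\overline w+\sum_{t\le\tau}(g_t-\varepsilon_t)^\top\lambda=B_\tau^\top\lambda\le S\overline w\overline b/\underline\rho .
\end{equation}

As $\lambda$ depends on the samples, $\sum_{t\le\tau}\varepsilon_t^\top\lambda$ need not have mean zero. To handle it, let $\nu_t$ be the sequence of Lemma~\ref{lem:md} with $\nu_0=c$ and $q_t=\varepsilon_t$. Given the first $t-1$ periods, $\nu_{t-1}$ is fixed and $\varepsilon_t$ has mean zero. Hence $\E\sum_{t\le\tau}\varepsilon_t^\top(\nu_{t-1}-c)=0$. Combining this with \eqref{eq:first} and \eqref{eq:second},
\begin{align*}
\regret-\frac{S\overline w\overline b}{\underline\rho}
&\le\E\Big[\sum_{t\le\tau}g_t^\top(\mu_{t-1}-\lambda)+\sum_{t\le\tau}\varepsilon_t^\top\big(\nu_{t-1}-(c-\lambda)\big)\Big]\\
&\le\frac1\eta\,\E\big[V_h(\lambda,\mu_0)+V_h(c-\lambda,c)\big]+\frac{\eta S^2(\overline b^2+\overline\rho^2)}{\sigma_1}T .
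\end{align*}
The second line applies Lemma~\ref{lem:md} to each sum, using $0\le\lambda\le c$, $\|g_t\|_\infty\le S\max\{\overline b,\overline\rho\}$ and $\|\varepsilon_t\|_\infty\le S\overline b$.

Finally, separability gives $h(\lambda)+h(c-\lambda)=h(0)+h(c)$, and therefore
\[
V_h(\lambda,\mu_0)+V_h(c-\lambda,c)=V_h(0,\mu_0)+\lambda^\top\big(\nabla h(c)-\nabla h(\mu_0)\big).
\]
Each $h_k'$ is increasing, so $\nabla h(c)\le\nabla h(\mu^{max})$. Since $\lambda\ge0$ and $\|\lambda\|_1\le\overline w/\underline\rho$, the last term is at most $(\overline w/\underline\rho)\|\nabla h(\mu^{max})-\nabla h(\mu_0)\|_\infty$.
\end{proof}

\begin{thebibliography}{9}

\bibitem[Balseiro et~al.(2020)]{balseiro2020}
Balseiro, S., Lu, H., and Mirrokni, V. (2020).
Dual mirror descent for online allocation problems.
In \emph{International Conference on Machine Learning}. arXiv:2002.10421.

\bibitem[Balseiro et~al.(2023)]{balseiro2023}
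Balseiro, S., Lu, H., and Mirrokni, V. (2023).
The best of many worlds: Dual mirror descent for online allocation problems.
\emph{Operations Research}, 71(1):101--119. Numbering as in arXiv:2011.10124.

\bibitem[Bertsimas et~al.(2011)]{bertsimas2011}
Bertsimas, D., Farias, V.~F., and Trichakis, N. (2011).
The price of fairness.
\emph{Operations Research}, 59(1):17--31.

\bibitem[Chen and Teboulle(1993)]{chen1993}
Chen, G. and Teboulle, M. (1993).
Convergence analysis of a proximal-like minimization algorithm using Bregman functions.
\emph{SIAM Journal on Optimization}, 3(3):538--543.

\bibitem[Dwork et~al.(2012)]{dwork2012}
Dwork, C., Hardt, M., Pitassi, T., Reingold, O., and Zemel, R. (2012).
Fairness through awareness.
In \emph{Innovations in Theoretical Computer Science}, pages 214--226.

\bibitem[En et~al.(2026)]{en2026}
En, C., Faenza, Y., Lodi, A., and Mu\~noz, G. (2026).
Fair online resource allocation. arXiv:2606.18679.

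\bibitem[Feldman et~al.(2015)]{feldman2015}
Feldman, M., Gravin, N., and Lucier, B. (2015).
Combinatorial auctions via posted prices.
In \emph{ACM-SIAM Symposium on Discrete Algorithms}. arXiv:1411.4916.

\bibitem[Nemirovski et~al.(2009)]{nemirovski2009}
Nemirovski, A., Juditsky, A., Lan, G., and Shapiro, A. (2009).
Robust stochastic approximation approach to stochastic programming.
\emph{SIAM Journal on Optimization}, 19(4):1574--1609.

\end{thebibliography}

\appendix

\section{Proof Omitted from Section~\ref{sec:offline}}\label{app:offline}

\begin{proof}[Proof of Lemma~\ref{lem:duality}]
Write $\gfair=\max\{w^\top x: Ax\le B_0,\ Gx\le f\}$, where the first system is \eqref{eq:resource} and the second says that $x$ is a $\gamma$-fair allocation. The program is bounded, and $x=0$ is feasible. By strong duality, there are $\mu,\pi\ge0$ with $w=A^\top\mu+G^\top\pi$ and $\gfair=\mu^\top B_0+\pi^\top f$. If $Gx\le f$, then $\pi^\top f\ge\pi^\top Gx=(w-A^\top\mu)^\top x$.
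\end{proof}

\section{Proof Omitted from Section~\ref{sec:online}}\label{app:online}

\begin{proof}[Proof of Lemma~\ref{lem:md}]
The optimality condition for $\nu_t$, followed by the three-point identity of \citet{chen1993}, gives
\[
\eta q_t^\top(\nu_t-\nu)\le\big(\nabla h(\nu_t)-\nabla h(\nu_{t-1})\big)^\top(\nu-\nu_t)
=V_h(\nu,\nu_{t-1})-V_h(\nu,\nu_t)-V_h(\nu_t,\nu_{t-1}).
\]
H\"older's inequality, the AM--GM inequality and strong convexity give
\[
\eta q_t^\top(\nu_{t-1}-\nu_t)\le\frac{\eta^2}{2\sigma_1}\|q_t\|_\infty^2+V_h(\nu_t,\nu_{t-1}).
\]
Add the two inequalities, sum over $t\le n$, use $V_h(\nu,\nu_n)\ge0$, and divide by $\eta$.
\end{proof}

\end{document}
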